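\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sh}{\mathrm{sh}}

\begin{document}

\begin{frontmatter}
\title{The Finite Sample Breakdown Point of PCS Beyond One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Projection Congruent Subset (PCS) estimator of location and scatter is known to have breakdown point $(n-h+1)/n$ for the subset size $h=\lceil (n+p+1)/2\rceil$. We extend the PCS criterion to every $h>p$ and prove that the same formula holds, with an explicit bound on the bias. For smaller $h$ the criterion returns a list of fits, one of which stays bounded. With the appropriate $h$, its breakdown point is the highest that any affine equivariant list of $L$ fits can guarantee. This is proved for all $(n,p)$ if $L\leqslant2$, and for all but finitely many $(n,p)$ for every other $L$. When $n\geqslant\binom{L+1}{2}p$, the maximal value is $\lceil Ln/(L+1)-Lp/2\rceil/n$.
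\end{abstract}
\begin{keyword}
breakdown point \sep affine equivariance \sep list-decodable estimation \sep packing design.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A sample often contains observations that were not produced by the mechanism under study, and one such observation can ruin the sample mean and covariance. The finite sample breakdown point \citep{D82,DH83} records how many observations must be replaced before an estimator can be driven to the boundary of its parameter space.

The Projection Congruent Subset (PCS) method of \citet{VS14} estimates location and scatter from a selected subset of $h$ of the $n$ observations. For data in general position in $\R^p$ and $h=\lceil(n+p+1)/2\rceil$, \citet{SOV14} showed that its breakdown point is $(n-h+1)/n$. This equals the upper bound of \citet{D87} for affine equivariant estimators of scatter. To resist more outliers, a procedure must therefore be allowed to report more than one fit. Our aim is to determine exactly how much each additional fit can gain, and to show that PCS achieves that gain.

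Formally, we observe a sample $\pmb Y$ obtained from a genuine sample $\pmb X$ by replacing at most $c$ observations. A list estimator returns at most $L$ pairs of location and scatter, and it breaks down when none of them remains bounded. We define PCS for all subset sizes in such a way that it is the original estimator when $h=\lceil(n+p+1)/2\rceil$. Theorem~\ref{t1} shows that its breakdown point is $(n-h+1)/n$ for every $h$. The theorem also bounds the bias and relaxes general position. Theorem~\ref{t2} gives the matching upper bound for all affine equivariant lists. For data in general position and $n\geqslant\binom{L+1}{2}p$, the maximal breakdown point turns out to be
\begin{equation}\label{main}
\frac1n\left\lceil\frac{Ln}{L+1}-\frac{Lp}{2}\right\rceil .
\end{equation}
For $L=1$ this is the value found by \citet{SOV14}. If instead $p/n\to\gamma$, the maximal value grows with $L$ from $(1-\gamma)/2$ to $1-\sqrt\gamma$. Theorem~\ref{t3} shows that one ranked list attains these values for all lengths at once.

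Several estimators attain the bound for a single fit, among them those of \citet{R85}, \citet{D87} and \citet{T94}, and \citet{DG05} place the bound in a general theory of group actions. It is not an upper bound for location alone \citep{Z03,R05}, so our claims of maximality concern scatter, or location and scatter jointly. Estimation by lists goes back to \citet{BBV08} and \citet{CSV17}. The closest results are those of \citet{IK22} and \citet{DKLPP23} on covariance matrices. They give efficient algorithms and error bounds under distributional assumptions, but they do not determine the best list length at a given $n$ and $p$. From this literature we borrow the idea that well spread subsets with a large overlap give comparable fits, so that a family with small overlaps suffices \citep{KKK19,IK22}. The counting bound we use is due to \citet{J62}, and its sharpness for large subsets is contained in \citet{BDHJ24}. The value $1-\sqrt\gamma$ is the Johnson radius of coding theory, where the corresponding questions for codes have long been studied \citep{GRS00,Roth21}. To our knowledge, the exact breakdown point of affine equivariant lists has not been determined before.

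Section~\ref{s2} defines the extended criterion. Section~\ref{s3} defines the breakdown point of a list and the subset size that belongs to each length. Section~\ref{s4} contains the theorems, and three auxiliary arguments are given in appendices.

\section{The PCS criterion for all subset sizes}\label{s2}

Throughout, $2\leqslant p\leqslant k$, $n>k+1$ and $k<h\leqslant n$. The integer $k$ will bound the number of genuine observations on a hyperplane. For continuous data one takes $k=p$. We call two $h$-subsets $H,K$ of $\{1,\dots,n\}$ \emph{neighbours}, and write $H\sim K$, if $|H\cap K|\geqslant k+1$. In particular $H\sim H$.

Let $\pmb Y=(\pmb y_1,\dots,\pmb y_n)$ be the observed sample. For a hyperplane $a$, let $d_i(a)$ be the distance from $\pmb y_i$ to $a$, and put $Q(H,a)=\ave_{i\in H}d_i^2(a)$. Let $B(H)$ be the set of hyperplanes spanned by $p$ observations of $H$. The \emph{incongruence index} is
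\begin{equation}\label{index}
I(H,a)=\log\frac{Q(H,a)}{\min_{K\sim H}Q(K,a)},\qquad I(H)=\ave_{a\in B(H)}I(H,a).
\end{equation}
Here $\log(0/0)=0$, $\log(u/0)=\infty$ for $u>0$, and $I(H)=0$ if $B(H)$ is empty. All these quantities are nonnegative. The minimum is attained by taking the $k+1$ members of $H$ closest to $a$ and then the $h-k-1$ closest among all remaining observations.

Now sort the $h$-subsets by increasing $I(H)$, breaking ties lexicographically. Go through them in this order, and retain a subset unless it is a neighbour of one already retained. Denote the retained family by $\cP_h(\pmb Y)$. The \emph{PCS list} $\cL_h(\pmb Y)$ consists of the pairs
\[
\pmb t_H=\ave_{i\in H}\pmb y_i,\qquad \pmb S_H=\ave_{i\in H}(\pmb y_i-\pmb t_H)(\pmb y_i-\pmb t_H)',\qquad H\in\cP_h(\pmb Y).
\]
An invertible affine map multiplies all distances to a given hyperplane by a common factor. Hence $I$ and $\cP_h$ are affine invariant, and $\cL_h$ is affine equivariant.

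If $2h-n\geqslant k+1$, any two $h$-subsets are neighbours. The denominator in \eqref{index} is then the average over the $h$ observations closest to $a$, and only the subset with the smallest index is retained. This is the criterion of \citet{VS14}, up to the treatment of ties and exact fits. For smaller $h$ the restriction to neighbours is what makes the index work. Without it, $h$ outliers on one hyperplane could give a genuine subset an infinite index.

\subsection{Illustrative example}

Take three non-collinear points in the plane with distinct abscissae, and replace each by the endpoints of a vertical segment of length $\delta$. This gives $n=6$ observations. Any two of the segments form a parallelogram, which is an affine image of the unit square. Each of these three $4$-subsets could therefore be the genuine part of the sample. As $\delta\to0$, their covariance matrices collapse onto different sides of the triangle, and no matrix stays comparable to two of them. So three fits are needed, although each candidate holds two thirds of the data.

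The candidates can disagree because any two of them share only $p=2$ observations. The proof of Theorem~\ref{t2} reproduces this situation with $L+1$ candidates. Table~\ref{tab} shows the resulting breakdown points.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
 & $L=1$ & $L=2$ & $L=3$ & $L=4$\\ \hline
$p=2$ & 0.49 & 0.65 & 0.72 & 0.76\\
$p=5$ & 0.48 & 0.62 & 0.68 & 0.70\\
$p=10$ & 0.45 & 0.57 & 0.60 & 0.60
\end{tabular}
\caption{The maximal breakdown point \eqref{main} for $n=100$.}\label{tab}
\end{table}

\section{Finite sample breakdown point of a list}\label{s3}

Let $\cX_k$ be the set of samples $\pmb X=(\pmb x_1,\dots,\pmb x_n)$ with at most $k$ observations, counted with multiplicity, on any hyperplane. Thus $\cX_p$ consists of the samples in general position.

A \emph{list estimator of length at most $L$} assigns to every sample a nonempty set $\cL(\pmb Y)$ of at most $L$ pairs $(\pmb t,\pmb S)$, with $\pmb t\in\R^p$ and $\pmb S\succeq0$. It is \emph{affine equivariant} if applying an invertible map $\pmb x\mapsto\pmb M\pmb x+\pmb b$ to the data changes each pair into $(\pmb M\pmb t+\pmb b,\pmb M\pmb S\pmb M')$. Write $\lambda_1$ and $\lambda_p$ for the largest and smallest eigenvalue, and define
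\begin{align*}
\mathrm{bias}(\cL,\pmb X,c)&=\sup_{\pmb Y}\min_{(\pmb t,\pmb S)\in\cL(\pmb Y)}\big\{\|\pmb t\|+\lambda_1(\pmb S)+1/\lambda_p(\pmb S)\big\},\\
\mathrm{bias}^{\sh}(\cL,\pmb X,c)&=\sup_{\pmb Y}\min_{(\pmb t,\pmb S)\in\cL(\pmb Y)}\lambda_1(\pmb S)/\lambda_p(\pmb S).
\end{align*}
The suprema run over all $\pmb Y$ that differ from $\pmb X$ in at most $c$ positions, and a singular $\pmb S$ is given the value $\infty$. The breakdown points $\varepsilon_n^*(\cL,\pmb X)$ and $\varepsilon_n^{\sh}(\cL,\pmb X)$ are the smallest fractions $c/n$ for which the respective bias is infinite. The first asks one entry to control both location and scatter. The second asks only for control of the shape, and for $L=1$ it is the scatter breakdown point of \citet{SOV14}. Clearly $\varepsilon_n^*\leqslant\varepsilon_n^{\sh}$. We prove lower bounds for $\varepsilon_n^*$ and upper bounds for $\varepsilon_n^{\sh}$.

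For a given $L$, a \emph{$g$-packing} is a family $G_0,\dots,G_L$ of $g$-subsets of $\{1,\dots,n\}$, not necessarily distinct, with $|G_j\cap G_l|\leqslant k$ for $j\neq l$. Let $g_L$ be the largest $g$ for which a $g$-packing exists, and put
\[
h_L=g_L+1 .
\]
Then $k<h_L\leqslant n$, and $h_L$ is nonincreasing in $L$. If $L\leqslant p$, then $g_L>k$, because there are at least $n>L$ distinct $(k+1)$-subsets.

For large $n$ there is a closed form \citep[cf.][Theorem 3.5]{BDHJ24}:
\begin{equation}\label{gL}
g_L=\left\lfloor\frac{n}{L+1}+\frac{Lk}{2}\right\rfloor\qquad\text{if } n\geqslant\binom{L+1}{2}k .
\end{equation}
Indeed, Bonferroni's inequality gives $(L+1)g-\binom{L+1}2k\leqslant n$ for every $g$-packing. Conversely, the value $g$ in \eqref{gL} is at least $Lk$. Take disjoint $k$-sets $C_{jl}$, one for each pair $\{j,l\}$, and let $G_j$ consist of $\bigcup_{l\neq j}C_{jl}$ and $g-Lk$ points of its own. This uses $(L+1)g-\binom{L+1}2k\leqslant n$ points. For general $n$ we show in Appendix~1 that
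\begin{equation}\label{approx}
n\alpha_L(k/n)-2^L\leqslant g_L\leqslant n\alpha_L(k/n),\qquad
\alpha_L(\gamma)=\min_{q=1,\dots,L}\left\{\frac{q+1}{2(L+1)}+\frac{L\gamma}{2q}\right\}.
\end{equation}

\section{Finite sample breakdown point of the PCS list}\label{s4}

We begin with two lemmas on the index. They are quantitative counterparts of the two lemmas of \citet{SOV14}, and they hold uniformly over the outliers.

Fix $\pmb X\in\cX_k$, with mean $\bar{\pmb x}$ and diameter $\Delta$. Let $\omega$ be the smallest sum of squared distances from $k+1$ observations of $\pmb X$ to a hyperplane. This is the smallest eigenvalue among finitely many positive definite matrices, so $\omega>0$. Put
\[
\kappa=h\Delta^2/\omega\geqslant1,\qquad m=\binom hp .
\]
An $h$-subset $G$ is \emph{genuine} if $\pmb y_i=\pmb x_i$ for all $i\in G$.

\begin{lemma}\label{l1}
If $G$ is genuine, then $I(G)\leqslant\log\kappa$.
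\end{lemma}

\begin{proof}
Every $a\in B(G)$ passes through a point of $\pmb X$, so $Q(G,a)\leqslant\Delta^2$. Every neighbour $K$ of $G$ contains $k+1$ members of $G$, so $Q(K,a)\geqslant\omega/h$.
\end{proof}

The next lemma shows that a neighbour of a genuine subset gives a bounded fit whenever its index is small.

\begin{lemma}\label{l2}
Let $G$ be genuine, $H\sim G$ and $I(H)\leqslant\log\kappa$. Then
\begin{equation}\label{bias}
\frac{\Delta^2}{\kappa}\leqslant\lambda_p(\pmb S_H)\leqslant\lambda_1(\pmb S_H)\leqslant p^2\Delta^2\kappa^{m+1},\qquad
\|\pmb t_H-\bar{\pmb x}\|\leqslant\Delta\big(1+p\kappa^{(m+1)/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $R\subseteq H\cap G$ with $|R|=k+1$. For a unit vector $\pmb u$, let $a$ be the hyperplane through $\pmb t_H$ with normal $\pmb u$. Then $\pmb u'\pmb S_H\pmb u=Q(H,a)\geqslant\omega/h=\Delta^2/\kappa$, which is the first inequality.

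Among the observations of $R$, choose $\pmb v_0,\dots,\pmb v_p$ spanning a simplex of maximal volume. This volume is positive. Let $a_j\in B(H)$ be the hyperplane of the facet opposite $\pmb v_j$, and let $\eta_j$ be its distance from $\pmb v_j$. By maximality, all observations of $R$ lie within $\eta_j$ of $a_j$. Hence $\omega\leqslant h\eta_j^2$, that is, $\Delta^2/\eta_j^2\leqslant\kappa$.

The index $I(H)$ averages at most $m$ nonnegative terms, so $I(H,a_j)\leqslant m\log\kappa$. Since $G\sim H$, the denominator of $I(H,a_j)$ is at most $Q(G,a_j)\leqslant\Delta^2$. Therefore $Q(H,a_j)\leqslant\Delta^2\kappa^m$.

In barycentric coordinates, $\pmb y_i-\pmb v_0=\sum_{j=1}^p\beta_{ij}(\pmb v_j-\pmb v_0)$ with $|\beta_{ij}|=d_i(a_j)/\eta_j$. The Cauchy--Schwarz inequality gives $\|\pmb y_i-\pmb v_0\|^2\leqslant p\kappa\sum_{j=1}^pd_i^2(a_j)$. Averaging over $H$,
\[
\tr\pmb S_H+\|\pmb t_H-\pmb v_0\|^2=\ave_{i\in H}\|\pmb y_i-\pmb v_0\|^2\leqslant p^2\Delta^2\kappa^{m+1}.
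\]
The remaining inequalities follow, because $\|\pmb v_0-\bar{\pmb x}\|\leqslant\Delta$.
\end{proof}

\begin{theorem}\label{t1}
Let $k<h\leqslant n$. The PCS list $\cL_h$ has length at most $L$ whenever $h\geqslant h_L$. For every $\pmb X\in\cX_k$,
\[
\varepsilon_n^*(\cL_h,\pmb X)=\varepsilon_n^{\sh}(\cL_h,\pmb X)=\frac{n-h+1}{n},
\]
and if at most $n-h$ observations are replaced, some entry of the list satisfies \eqref{bias}.
\end{theorem}

\begin{proof}
Any $L+1$ retained subsets form an $h$-packing, and none exists when $h>g_L$.

If $c\leqslant n-h$, there is a genuine $h$-subset $G$. Either $G$ is retained, or it is a neighbour of a subset retained before it. In both cases some $H\in\cP_h(\pmb Y)$ has $H\sim G$ and $I(H)\leqslant I(G)$. Lemmas~\ref{l1} and~\ref{l2} give \eqref{bias}.

If $c=n-h+1$, move $c$ observations to $\tau\pmb e_1$, where $\pmb e_j$ denotes the $j$th unit vector, and let $\tau\to\infty$. Every $h$-subset $H$ contains one of them, so $\|\pmb t_H\|\to\infty$. If $H$ contains nothing else, then $\pmb S_H=0$. Otherwise $\lambda_1(\pmb S_H)\to\infty$, while $\lambda_p(\pmb S_H)\leqslant\pmb e_2'\pmb S_H\pmb e_2$ stays bounded. As there are finitely many subsets, the shape bias is infinite.
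\end{proof}

For $k=p$ and $h=h_1=\lceil(n+p+1)/2\rceil$ we recover the breakdown points of location and scatter given by \citet{SOV14}. If the average over $B(H)$ in \eqref{index} is replaced by a maximum, the same proofs give Theorem~\ref{t1} with $m=1$.

We turn to maximality. \citet{D87} constructs a sample with two incompatible explanations that agree on a hyperplane. The next lemma does the same with $L+1$ explanations, and lets each pair agree on its own hyperplane. For an invertible matrix we write $\cond(\pmb M)=\|\pmb M\|\,\|\pmb M^{-1}\|$, with the operator norm.

\begin{lemma}\label{l3}
Let $G_0,\dots,G_L$ be $g$-subsets, $g<n$. Let $\pmb Z=(\pmb z_1,\dots,\pmb z_n)$ be a sample and $\psi_j(\pmb x)=\pmb b_j'\pmb x+\beta_j$ affine functions such that
\begin{equation}\label{glue}
\psi_j(\pmb z_i)=\psi_l(\pmb z_i)\qquad\text{for all }j,l\text{ and }i\in G_j\cap G_l .
\end{equation}
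Suppose there are vectors $\pmb u_\tau$, $\tau>0$, for which the matrices $\pmb M_j=\pmb I_p+\pmb u_\tau\pmb b_j'$ are invertible and $\cond(\pmb M_j^{-1}\pmb M_l)\to\infty$ as $\tau\to\infty$ for all $j\neq l$. Let $\pmb X^j$ be any sample that agrees with $\pmb Z$ on $G_j$. Then every affine equivariant list estimator $\cL$ of length at most $L$ has $\varepsilon_n^{\sh}(\cL,\pmb X^j)\leqslant(n-g)/n$ for some $j$.
\end{lemma}

\begin{proof}
The affine map $A_j(\pmb x)=\pmb x+\psi_j(\pmb x)\pmb u_\tau$ has linear part $\pmb M_j$. Put $\pmb y_i=A_j(\pmb z_i)$ for $i\in G_j$, which is unambiguous by \eqref{glue}, and put $\pmb y_i=\pmb 0$ for all other $i$. Then $A_j^{-1}(\pmb Y)$ differs from $\pmb X^j$ in at most $n-g$ positions.

Suppose that $\mathrm{bias}^{\sh}(\cL,\pmb X^j,n-g)\leqslant C<\infty$ for all $j$. By equivariance, for each $j$ the list $\cL(\pmb Y)$ contains a matrix $\pmb S\succ0$ with $\cond(\pmb M_j^{-1}\pmb S^{1/2})\leqslant\sqrt C$. There are $L+1$ indices and at most $L$ entries, so one matrix serves two indices $j\neq l$. Since
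\[
\pmb M_j^{-1}\pmb M_l=(\pmb M_j^{-1}\pmb S^{1/2})(\pmb M_l^{-1}\pmb S^{1/2})^{-1},
\]
we get $\cond(\pmb M_j^{-1}\pmb M_l)\leqslant C$. This is impossible for large $\tau$.
\end{proof}

To apply Lemma~\ref{l3}, we must satisfy \eqref{glue} without forcing $k+1$ points of any $G_j$ onto a hyperplane. This calls for control of the intersections of more than two sets. Write $G_J=\bigcap_{j\in J}G_j$, and call a packing \emph{strong} if
\begin{equation}\label{strong}
|G_J|\leqslant k+2-|J|\qquad\text{for all }J\subseteq\{0,\dots,L\}\text{ with }|J|\geqslant2 .
\end{equation}
The following lemma is proved in Appendix~2.

\begin{lemma}\label{l4}
For every $L$ there is a constant $k_0(L)$ with the following property. If $g>k\geqslant k_0(L)$ and a $g$-packing exists, then a strong $g$-packing exists for the same $n$ and $k$. One can take $k_0(1)=k_0(2)=2$.
\end{lemma}

\begin{theorem}\label{t2}
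Assume that
\[
\text{\rm(A)}\quad n\geqslant\binom{L+1}{2}k\qquad\text{or}\qquad\text{\rm(B)}\quad p\geqslant L\ \text{ and }\ k\geqslant k_0(L).
\]
Then for every affine equivariant list estimator $\cL$ of length at most $L$ there is a sample $\pmb X\in\cX_k$ with
\[
\varepsilon_n^{\sh}(\cL,\pmb X)\leqslant\frac{n-h_L+1}{n}.
\]
If in addition $k=p\geqslant L$, the set of such samples is not a Lebesgue null set.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{l3} with $g=g_L=h_L-1$. The last assertion is proved in Appendix~3.

\emph{Case (A).} Use the packing constructed after \eqref{gL}, in which $G_j\cap G_l=C_{jl}$. Let $\psi_j(\pmb x)=2^j\pmb e_1'\pmb x-4^j$. Then $\psi_j(\pmb x)=\psi_l(\pmb x)$ exactly when $\pmb e_1'\pmb x=2^j+2^l$, and these numbers differ for different pairs $\{j,l\}$. Give the points $\pmb z_i$, $i\in C_{jl}$, the first coordinate $2^j+2^l$. Give every other point a first coordinate that it shares with no other point. Then \eqref{glue} holds.

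Any $k+1$ points include $p+1$ points whose first coordinates are not all equal. For almost every choice of the other coordinates, these $p+1$ points are affinely independent. Hence we can arrange that $\pmb Z\in\cX_k$, and we take $\pmb X^j=\pmb Z$ for all $j$. With $\pmb u_\tau=\tau\pmb e_2$,
\[
\pmb M_j^{-1}\pmb M_l=\pmb I_p+(2^l-2^j)\,\tau\,\pmb e_2\pmb e_1',
\]
and the condition number of this shear tends to infinity.

\emph{Case (B).} Here $g>k$, and Lemma~\ref{l4} provides a strong $g$-packing. Let $\psi_0=0$ and $\psi_j(\pmb x)=\pmb e_j'\pmb x$ for $1\leqslant j\leqslant L$. The samples satisfying \eqref{glue} form a linear space $W$, in which each $\pmb z_i$ varies freely in its own subspace. We claim that for almost every $\pmb Z\in W$, no $G_j$ has $k+1$ points on a hyperplane.

For each $j$, the functions $\psi_l-\psi_j$, $l\neq j$, together with the last $p-L$ coordinates form a linear coordinate system. So it suffices to treat $G_0$. For $i\in G_0$, condition \eqref{glue} says that $\pmb e_l'\pmb z_i=0$ for those $l\geqslant1$ with $i\in G_l$. Let $R\subseteq G_0$ have $k+1$ elements. For every nonempty $J\subseteq\{1,\dots,L\}$, condition \eqref{strong} gives
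\[
\Big|\bigcup_{l\in J}(R\setminus G_l)\Big|\geqslant k+1-|G_{J\cup\{0\}}|\geqslant|J| .
\]
By Hall's marriage theorem there are distinct $i_1,\dots,i_L\in R$ with $i_l\notin G_l$. Choose further distinct indices $i_0,i_{L+1},\dots,i_p$ in $R$. The assignment $\pmb z_{i_0}=\pmb 0$, $\pmb z_{i_l}=\pmb e_l$ for $1\leqslant l\leqslant p$ is compatible with \eqref{glue}. The signed volume of the simplex on these indices is therefore a nonzero polynomial on $W$, and the claim follows.

Fix such a $\pmb Z$. Complete its points in $G_j$ to a sample $\pmb X^j\in\cX_k$ by adding points one at a time, each outside all hyperplanes spanned by earlier points. Let $\pmb u_\tau=\sum_{j=1}^L\tau^j\pmb e_j$. Then $\det\pmb M_0=1$ and $\det\pmb M_j=1+\tau^j$ for $j\geqslant1$. For $j\neq l$, the matrix $\pmb M_j^{-1}\pmb M_l$ fixes every vector orthogonal to $\pmb b_j-\pmb b_l$. It thus has $p-1\geqslant1$ eigenvalues equal to one. Its remaining eigenvalue is $\det\pmb M_l/\det\pmb M_j$, which tends to $0$ or $\infty$. Hence its condition number tends to infinity.
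\end{proof}

Together, Theorems~\ref{t1} and~\ref{t2} identify the optimum. Let $\varepsilon_L(n,p)$ be the highest breakdown point that an affine equivariant list estimator of length at most $L$ can guarantee at all samples in general position. The following statement holds whether $\varepsilon_n^*$ or $\varepsilon_n^{\sh}$ is used in this definition.

\begin{corollary}\label{cor}
Let $k=p$ and fix $L$. The PCS list with $h=h_L$ attains $\varepsilon_L(n,p)=(n-h_L+1)/n$ for all but finitely many pairs $(n,p)$, and for all pairs if $L\leqslant2$. If $n\geqslant\binom{L+1}2p$, then $\varepsilon_L(n,p)$ equals \eqref{main}. In general,
\[
\varepsilon_L(n,p)=1-\alpha_L(p/n)+O(1/n),
\]
where the implied constant depends only on $L$.
\end{corollary}

\begin{proof}
Conditions (A) and (B) both fail only if $p<\max\{L,k_0(L)\}$ and $n<\binom{L+1}2p$. This leaves finitely many pairs, and none if $L\leqslant2$. The two formulas follow from \eqref{gL} and \eqref{approx}.
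\end{proof}

As $L\to\infty$, $\alpha_L(\gamma)$ tends to $\inf_{0<x\leqslant1}(x+\gamma/x)/2=\sqrt\gamma$. So when $p/n\to\gamma\in[0,1)$, a list of bounded length can resist every fraction of outliers below $1-\sqrt\gamma$, and no fraction above it.

Exceptional pairs do occur for every $L\geqslant3$. Take $p=L-1$ and $n=p+2$, so that $h_L=n$ and $\cL_{h_L}$ resists no outlier. List the fits of all $(p+1)$-subsets except one whose simplex has the largest volume. If the omitted simplex is the genuine one, the barycentric coordinates of the outlier lie in $[-1,1]$, and one of them is at least $1/(p+1)$. Some listed simplex is then bounded, with volume bounded away from zero. This list of length $L$ therefore resists one outlier. We do not determine the optimum at all exceptional pairs.

Finally, the length need not be chosen in advance. A long PCS list can be ranked so that each of its initial segments is as resistant as the PCS list of that length.

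\begin{theorem}\label{t3}
For every $\Lambda\geqslant1$, the entries of $\cL_{h_\Lambda}$ can be ranked by an affine invariant rule so that, for every $L\leqslant\Lambda$ and every $\pmb X\in\cX_k$, the first $L$ entries form a list with $\varepsilon_n^*\geqslant(n-h_L+1)/n$.
\end{theorem}

\begin{proof}
Represent the fit of a subset $H$ by the matrix
\[
\pmb V_H=\begin{pmatrix}\pmb S_H+\pmb t_H\pmb t_H'&\pmb t_H\\ \pmb t_H'&1\end{pmatrix}.
\]
On positive definite matrices, use the metric $\rho(\pmb V,\pmb U)=\min\{r:e^{-r}\pmb V\preceq\pmb U\preceq e^r\pmb V\}$, and put $\rho=\infty$ if either matrix is singular. Affine maps act on the $\pmb V_H$ by a common congruence, so they preserve $\rho$. A set of fits is at bounded distance from $\pmb I_{p+1}$ exactly when $\|\pmb t\|+\lambda_1(\pmb S)+1/\lambda_p(\pmb S)$ is bounded on it.

For $L<\Lambda$, let $\pi_L$ send each member of $\cP_{h_L}$ to the member of $\cP_{h_{L+1}}$ whose fit is nearest, with ties broken lexicographically. Put $\mathcal R_L=\pi_{\Lambda-1}\circ\dots\circ\pi_L(\cP_{h_L})$ and $\mathcal R_\Lambda=\cP_{h_\Lambda}$. Then $\mathcal R_1\subseteq\dots\subseteq\mathcal R_\Lambda$ and $|\mathcal R_L|\leqslant L$. Rank $\mathcal R_1$ first, then $\mathcal R_2\setminus\mathcal R_1$, and so on, lexicographically within each group. The first $L$ entries then include $\mathcal R_L$.

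Let $c\leqslant n-h_L$. By Theorem~\ref{t1}, each $\cP_{h_j}$ with $L\leqslant j\leqslant\Lambda$ has a member within distance $C$ of $\pmb I_{p+1}$, where $C$ does not depend on the outliers. By the triangle inequality, $\pi_j$ sends a member within distance $r\geqslant C$ of $\pmb I_{p+1}$ to one within distance $r+(r+C)\leqslant3r$. So $\mathcal R_L$ has a member within distance $3^\Lambda C$.
\end{proof}

\bigskip
\noindent\textbf{Appendix 1: Proof of \eqref{approx}}
\medskip

Write $N=L+1$. In a $g$-packing, let $r_i$ be the number of sets containing $i$. For every integer $q$ we have $(r_i-q)(r_i-q-1)\geqslant0$, that is, $\binom{r_i}2\geqslant qr_i-\binom{q+1}2$. Summing over $i$ gives $\binom N2k\geqslant qNg-\binom{q+1}2n$. This is the upper bound, and it is the argument of \citet{J62}.

For the lower bound, choose $q\in\{1,\dots,L\}$ and $\theta\in[0,1]$ with
\[
(1-\theta)\binom q2+\theta\binom{q+1}2=\binom N2\frac kn .
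\]
For each $q$-subset $T$ of $\{0,\dots,L\}$, take $\lfloor(1-\theta)n/\binom Nq\rfloor$ new points and put them in exactly the sets $G_j$, $j\in T$. Do the same with $\lfloor\theta n/\binom N{q+1}\rfloor$ points for each $(q+1)$-subset. At most $n$ points are used, and any two sets share at most $k$ of them. The sets have a common size, which is at least $n(q+\theta)/N-2^L$. By the choice of $\theta$, the number $(q+\theta)/N$ is the $q$th term in the minimum defining $\alpha_L(k/n)$. \qed

\bigskip
\noindent\textbf{Appendix 2: Proof of Lemma \ref{l4}}
\medskip

For $L=1$ every packing is strong. Let $N=L+1\geqslant3$ and $s=g-k\geqslant1$. Call $k-|G_J|$ the \emph{defect} of $J$. A packing is strong when every $J$ with $|J|\geqslant2$ has defect at least $|J|-2$.

Suppose first that $(N-2)s\leqslant k$, or equivalently $Ns\leqslant g+s$. Two sets of the given packing cover at least $g+s$ points, so $n\geqslant g+s$. Inside a set of $g+s$ points, take the complements of $N$ disjoint $s$-subsets. In this packing $J$ has defect $(|J|-2)s$, so it is strong.

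From now on let $s>k/(N-2)$. Describe a packing by the numbers $w_T$ of points that lie in exactly the sets indexed by $T\subseteq\{0,\dots,L\}$, so that $n=\sum_Tw_T$. Packings with arbitrary parameters then correspond to the nonnegative integer solutions $(w,g,k)$ of
\[
\sum_{T\ni j}w_T=g\quad\text{for all }j,\qquad\sum_{T\ni j,l}w_T\leqslant k\quad\text{for all }j\neq l .
\]
Gordan's lemma states that the integer points of a rational polyhedral cone are the nonnegative integer combinations of finitely many of them \citep[Theorem 16.4]{S86}. So our packing is a sum of packings taken, with repetition, from a finite set that depends only on $L$. Under such sums, $n$, $g$, $k$ and all defects add. Permuting the labels $0,\dots,L$ within one summand leaves $n$, $g$ and $k$ unchanged.

Call a packing \emph{flat} if all triples have defect zero, and let $\nu=(N-2)\binom N3$. Suppose that at least $\nu$ summands are not flat. Permute their labels so that each triple has positive defect in at least $N-2$ of them. Every $J$ with $|J|\geqslant3$ contains a triple, so its total defect is at least $N-2\geqslant|J|-2$. The resulting packing is strong.

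Otherwise, the summands that are not flat contribute at most a constant $C=C(L)$ to $g$ and to $k$. The others add up to a flat packing with parameters $k'\geqslant k-C$ and $g'-k'\geqslant s-C$. Put $k_0(L)=(N-2)(C+1)$, so that $k'\geqslant N-2$ and $g'-k'\geqslant1$. In a flat packing $G_j\cap G_l$ is contained in every third set. Hence its sets consist of a common core of $k'$ points and disjoint remainders of $g'-k'$ points.

Split off $N-2$ points of the core and one point of each remainder. They form a summand with $(n,g,k)=(2N-2,N-1,N-2)$. Replace this summand by the family of all $(N-1)$-subsets of $N$ of its points. The parameters are unchanged, and in the new summand $J$ has defect $|J|-2$. The other defects are nonnegative, so the resulting packing is strong.

If $N=3$, a packing that is not strong is itself flat. The last replacement then applies directly for every $k\geqslant1$, which gives $k_0(2)=2$. \qed

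\bigskip
\noindent\textbf{Appendix 3: Proof of the last assertion of Theorem \ref{t2}}
\medskip

Let $k=p\geqslant L$. Under (A), the packing constructed after \eqref{gL} is strong, because its triple intersections are empty and $|J|\leqslant p+1$. So under either condition the construction of Case (B) is available, and we use its notation.

Suppose that the set $E$ of samples with $\varepsilon_n^{\sh}(\cL,\pmb X)\leqslant(n-g)/n$ is null. Call a configuration in $(\R^p)^{G_j}$ \emph{unsafe} if all its completions to a sample lie in $E$. By Fubini's theorem the unsafe configurations form a null set $U_j$. By equivariance, $U_j$ is invariant under invertible affine maps.

Let $W_j$ be the projection of $W$ onto $(\R^p)^{G_j}$. We show that $U_j\cap W_j$ is null in $W_j$. As before, it suffices to treat $j=0$. Consider the polynomial map $\Phi(A,\pmb Z)=A(\pmb Z)$, where $A$ is an invertible affine map and $\pmb Z\in W_0$. Take $\pmb Z\in W_0$ in general position, and let $\tilde{\pmb Z}$ be any configuration close to it. For $1\leqslant l\leqslant L$, the set $G_0\cap G_l$ indexes at most $p$ points of $\pmb Z$, and they are affinely independent. Hence some affine function close to $\psi_l$ vanishes at the corresponding points of $\tilde{\pmb Z}$. Using these functions as the first $L$ coordinates gives an invertible affine map that sends $\tilde{\pmb Z}$ into $W_0$.

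The image of $\Phi$ thus has nonempty interior. By Sard's theorem its derivative is surjective somewhere, and hence almost everywhere, since $\Phi$ is polynomial. It follows that $\Phi^{-1}(U_0)$ is null. This set is the product of the affine group and $U_0\cap W_0$, so $U_0\cap W_0$ is null in $W_0$.

Consequently, for almost every $\pmb Z\in W$ and all $j$, the points of $\pmb Z$ in $G_j$ can be completed to a sample $\pmb X^j\notin E$. This contradicts Lemma~\ref{l3}. \qed

\end{document}
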